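# A SHORT PROOF OF THE CORRECTED UNCOUPLING THEOREMS FOR MARKOV CLUSTERING

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Markov Cluster process (*MCL* process) owes its clustering interpretation to two theorems of van Dongen on matrices that are diagonally similar to a positive semi-definite matrix (*dpsd* matrices). The first attaches a directed acyclic graph to such a matrix. The second describes the spectrum and the powers of $\Gamma_\infty M$, where $M$ is column stochastic *dpsd* and $\Gamma_\infty$ spreads each column evenly over its maximal entries. Both are derived here from one inequality for Gram vectors. As printed, both statements fail in degenerate cases, and they are proved in corrected form. The graph is acyclic for every *dpsd* matrix once indices are identified by their rows instead of their columns. The spectrum of $\Gamma_\infty M$ is determined for every stochastic *dpsd* matrix $M$. It has the announced form $\{0^{n-k},1^k\}$, and the announced power of $\Gamma_\infty M$ is idempotent, if and only if no column of $M$ attains its maximum both on the diagonal and at an index whose column is different.

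**Key words.** stochastic uncoupling, graph clustering, diagonal similarity, positive semi-definite matrices, Gram vectors

**AMS subject classifications.** 15B48, 15B51, 05C50

## 1. Introduction.

The *MCL* process [3, 4, 5] clusters a graph by alternately raising a stochastic matrix to a power (expansion) and applying a rescaled entrywise power $\Gamma_r$ (inflation). The main result of [5] explains why this uncouples the graph. It has two parts.

(A) [5, Theorem 5.4]. In a *dpsd* matrix, let each index point to the positions in its column whose entries are at least as large in modulus as the diagonal entry. After equivalent indices are identified, the resulting graph is acyclic.

(B) [5, Theorem 5.5]. If $M$ is stochastic *dpsd* of dimension $n$, then the graph of $\Gamma_\infty M$ on the equivalence classes is acyclic. Let it have $k$ sinks and depth $d$. The sinks are the classes in which some diagonal entry of $M$ is maximal in its column, the spectrum of $\Gamma_\infty M$ is $\{0^{n-k},1^k\}$, and $(\Gamma_\infty M)^d$ is idempotent.

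The proof of (A) in [5] detects proportional columns by principal minors of dimensions two and three, and excludes cycles by a telescoping chain of inequalities. The spectrum in (B) is obtained from a Hadamard square root identity and continuity of eigenvalues. For idempotence, a splitting into idempotent and nilpotent parts is sketched. I know of no essentially different proof.

The proof given here rescales the columns so that the matrix becomes a Gram matrix. Arcs then lead from shorter vectors to longer ones, which is (A). Sorting by length makes the matrix induced by $\Gamma_\infty M$ on the classes triangular, and (B) is read off from that matrix. No minors, cycle computations, or limits of spectra are needed, and no result of [5] is used. The inequality behind the increase in length is known in optimization [6]. The contribution here is its application to *dpsd* matrices and the exact statements that result.

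Neither (A) nor (B) is true exactly as printed. In (A), indices must be identified when their *rows* agree up to sign, whereas [5] uses columns. With this change (A) holds for all *dpsd* matrices, and no finer identification works. In (B), the acyclicity is correct, but the three remaining assertions can fail when a diagonal entry ties for the maximum of its column. They turn out to be equivalent to each other, and they are proved here for exactly those matrices for which they are true.

Section 2 fixes the notation, and section 3 gives the counterexamples. Section 4 contains the rescaling and recalls why *MCL* iterands fall under the theory. The two theorems are proved in section 5. Related work is discussed in section 6.

## 2. Preliminaries.

Matrices are real, indices run through $1,\dots,n$, and *stochastic* means column stochastic. Spectra are counted with algebraic multiplicity. A *sink* of a directed graph is a node without outgoing arcs. The *depth* of an acyclic graph is the number of arcs in a longest path. The definitions below follow [5], except that the relation $\approx$ is added.

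DEFINITION 2.1. *For $r>0$ and a nonnegative matrix $M$ without zero columns, put*
$$(\Gamma_rM)_{pq}=(M_{pq})^r\Big/\sum_i (M_{iq})^r,\qquad \Gamma_\infty M=\lim_{r\to\infty}\Gamma_rM .$$

Write $K(q)$ for the set of positions where column $q$ of $M$ is maximal. Column $q$ of $\Gamma_\infty M$ is then the uniform distribution on $K(q)$.

DEFINITION 2.2. *A square matrix $A$ is* diagonally symmetric *if $\mathrm{Diag}(x)^{-1}A\,\mathrm{Diag}(x)$ is symmetric for some positive vector $x$. It is* dpsd *if this symmetric matrix can be taken positive semi-definite.*

DEFINITION 2.3. *Let $A$ be* dpsd.

(i) *For $p\ne q$, write $q\hookrightarrow p$ if $|A_{pq}|\ge|A_{qq}|$.*

(ii) *Write $p\sim q$ if columns $p$ and $q$ of $A$ are equal up to sign. Write $p\approx q$ if rows $p$ and $q$ of $A$ are equal up to sign.*

(iii) *For distinct classes $E,F$ of either relation, write $F\hookrightarrow E$ if $f\hookrightarrow e$ for some $f\in F$ and $e\in E$.*

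DEFINITION 2.4. *Let $M$ be stochastic* dpsd*, and fix one of the relations $\sim$ and $\approx$. The graph $D$ has the classes as its nodes. It has an arc from $C$ to $C'\neq C$ if $(\Gamma_\infty M)_{pq}>0$ for some $q\in C$ and $p\in C'$.*

Two standard facts [7] are used in section 5. Every positive semi-definite matrix is a Gram matrix. If $XY$ and $YX$ are both defined, then they have the same nonzero eigenvalues with the same multiplicities.

## 3. Examples.

The following matrices show why the corrections are needed. Each becomes positive semi-definite after a positive scaling of its columns, and so is *dpsd* by Lemma 4.1 below.

**Example I.** The Gram matrix of $(1,1)$, $(2,2)$, $(1,2)$ and its column normalization are
$$G=\begin{pmatrix}2&4&3\\4&8&6\\3&6&5\end{pmatrix},\qquad 
M=\begin{pmatrix}2/9&2/9&3/14\\4/9&4/9&6/14\\3/9&3/9&5/14\end{pmatrix}.$$
The $\sim$-classes of $M$ are $\{1,2\}$ and $\{3\}$. Since $1\hookrightarrow3$ and $3\hookrightarrow2$, these two classes form a cycle. Thus (A) fails for $\sim$, even for a stochastic matrix. Moreover $2\not\hookrightarrow3$, so arcs between $\sim$-classes depend on the representatives, contrary to [5, Definition 5.1(iii)].

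For nonstochastic matrices the failure does not depend on how representatives are treated. The matrix $\left(\begin{smallmatrix}1&2\\1&2\end{smallmatrix}\right)$ has $1\hookrightarrow2\hookrightarrow1$, although $1\not\sim2$.

**Example II.** Let
$$G=\begin{pmatrix}1&1\\1&2\end{pmatrix},\qquad 
M=\begin{pmatrix}1/2&1/3\\1/2&2/3\end{pmatrix},\qquad 
\Gamma_\infty M=\begin{pmatrix}1/2&0\\1/2&1\end{pmatrix}.$$
Here $M\,\mathrm{Diag}(2,3)=G$ is positive definite. All classes are singletons and $D$ is the single arc $1\to2$, so $k=d=1$. The entry $M_{11}$ is maximal in its column, yet $\{1\}$ is not a sink. The spectrum of $\Gamma_\infty M$ is $\{1/2,1\}$, so no positive power of it is idempotent. The proof in [5] takes a nonzero diagonal block of dimension $t$ to have entries $1/t$, which is not so when there is a tie of this kind.

## 4. Column scaling and the inflation operator.

The relation $\hookrightarrow$ and the operators $\Gamma_r$ only compare entries within a column. It is therefore natural to symmetrize by scaling columns, instead of by a similarity.

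LEMMA 4.1. *A matrix $A$ is diagonally symmetric (*dpsd*) if and only if $G=A\,\mathrm{Diag}(w)$ is symmetric (positive semi-definite) for some positive vector $w$.*

*Proof.* If $X=\mathrm{Diag}(x)$ and $w_q=x_q^2$, then $G=X(X^{-1}AX)X$ is congruent to $X^{-1}AX$. ∎

*Remark.* The lemma also shows quickly why *dpsd* matrices arise in the process [5, section 4]. Let $M$ be stochastic with $G=M\,\mathrm{Diag}(w)$ symmetric. Then $\Gamma_rM=\Gamma_rG$ is a column scaling of the entrywise power $G^{\circ r}$, and so is diagonally symmetric. The Schur product theorem [7] states that entrywise products of positive semi-definite matrices are positive semi-definite. Hence $\Gamma_rM$ is *dpsd* if $M$ is and $r$ is a positive integer. Matrix powers preserve diagonal symmetry, and even powers of diagonally symmetric matrices are *dpsd*. So for diagonally symmetric input, the iterands are eventually *dpsd* if both exponents eventually equal $2$. This remark is not used below.

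## 5. Heights and the structure theorems.

Let $A$ be *dpsd*, and fix $w$ and $G$ as in Lemma 4.1. The *height* of an index $p$ is
$$h(p)=G_{pp}=w_pA_{pp}.$$

THEOREM 5.1. *Let $A$ be* dpsd*. The height is constant on each $\approx$-class and strictly increases along every arc $\hookrightarrow$ between different $\approx$-classes. Hence $\hookrightarrow$ defines a directed acyclic graph on $\{1,\dots,n\}/\approx$. Its arcs do not depend on representatives, and its nodes are the strongly connected components of $\hookrightarrow$.*

*Proof.* Write $G_{pq}=\langle v_p,v_q\rangle$, so that $h(p)=\|v_p\|^2$. For a sign $\varepsilon$, row $p$ of $A$ is $\varepsilon$ times row $q$ exactly when $v_p-\varepsilon v_q$ is orthogonal to every $v_i$, that is, when it is zero. Thus, for $p\ne q$,
$$p\approx q\iff v_p=\pm v_q,\qquad\qquad q\hookrightarrow p\iff|\langle v_p,v_q\rangle|\ge\|v_q\|^2 .$$
It follows that heights and arcs depend only on the classes, and that distinct members of one class point to each other. If $q\hookrightarrow p$ and $p\not\approx q$, then for a suitable sign $\varepsilon$,
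$$0<\|v_p-\varepsilon v_q\|^2=h(p)-2|\langle v_p,v_q\rangle|+h(q)\le h(p)-h(q).\tag{5.1}$$
So a path that leaves a class never returns to it. ∎

*Remark.* Any partition with an acyclic quotient must keep each strongly connected component together, so $\approx$ is the finest relation for which (A) holds. If $A$ is symmetric or nonsingular, then $\sim$ and $\approx$ coincide and the printed form of (A) follows. Applying the theorem to $A^T$ shows that $\sim$ is the correct relation when arcs are read along rows.

Now let $M$ be stochastic *dpsd*, with $G=M\,\mathrm{Diag}(w)$. Signs play no role for nonnegative matrices. If two rows of $M$ are equal, then so are the corresponding rows of $G$, and by symmetry the corresponding columns of $G$. The corresponding columns of $M$ are then proportional with sum one, and hence equal. Therefore both $\sim$ and $\approx$ satisfy
$$\text{equal rows}\ \Longrightarrow\ \text{same class}\ \Longrightarrow\ \text{equal columns}.\tag{5.2}$$
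In particular all $q$ in a class $C$ have the same set $K(q)$, which is written $K(C)$. The next theorem holds for either relation, and so covers the graph $D$ exactly as it is defined in [5].

THEOREM 5.2. *Let $M$ be stochastic* dpsd *of dimension $n$, and let $T=\Gamma_\infty M$. The graph $D$ is acyclic. Let $k$ be its number of sinks and $d$ its depth. The spectrum of $T$ consists of the numbers*
$$\theta_C=|K(C)\cap C|\,/\,|K(C)|,$$
*one for each class $C$, completed by zeros. The eigenvalue $1$ has multiplicity $k$. Moreover, the following are equivalent.*

(a) *The sinks of $D$ are exactly the classes containing an index $p$ for which $M_{pp}$ is maximal in column $p$.*

(b) *The spectrum of $T$ is $\{0^{n-k},1^k\}$.*

(c) *The matrix $T^d$ is idempotent.*

(d) *Whenever $M_{pq}=M_{qq}$ is the maximum of column $q$, the indices $p$ and $q$ lie in the same class.*

*Proof.* Define a stochastic matrix $\Theta$, indexed by the classes, by
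$$\Theta_{C'C}=|K(C)\cap C'|\,/\,|K(C)|.$$
Its diagonal entries are the $\theta_C$, and its nonzero off-diagonal entries are the arcs of $D$. So $\theta_C=1$ exactly when $C$ is a sink.

*Reduction to $\Theta$.* Let $C^*$ be the set of indices in $C$ where $w$ is largest. Symmetry of $G$ gives $M_{pq}=w_pM_{qp}/w_q$, and by (5.2) the entry $M_{qp}$ is the same for all $p\in C$. So on $C$, every column of $M$ is a nonnegative multiple of $w$. As column maxima are positive, $K(q)\cap C$ is either empty or equal to $C^*$.

Let $U$ have as its column $C$ the uniform distribution on $C^*$. Let $V$ have as its row $C$ the indicator vector of $C$. Then
$$T=U\Theta V,\qquad VU=I.\tag{5.3}$$
Hence $T$ and $\Theta=(\Theta V)U$ have the same nonzero eigenvalues, and $T^m=U\Theta^mV$ for $m\ge1$.

*Triangular form.* Choose an index $p_C\in C^*$ for each class. If $D$ has an arc from $C$ to $C'$, then $p_{C'}\in K(p_C)$, and so $p_C\hookrightarrow p_{C'}$. These two indices have different rows by (5.2), so $h(p_C)<h(p_{C'})$ by Theorem 5.1. Thus $D$ is acyclic, and ordering the classes by $h(p_C)$ makes $\Theta$ triangular. This gives the spectrum of $T$ and the multiplicity of $1$.

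*The equivalences.* One has $\theta_C>0$ exactly when some $p\in C$ lies in $K(p)$. One has $\theta_C<1$ exactly when $K(C)$ contains an index outside $C$. So each of (a), (b), and (d) says that every $\theta_C$ is $0$ or $1$.

If $d=0$, then all classes are sinks, $T^0=I$, and all four statements hold. Let $d\ge1$. If every $\theta_C$ is $0$ or $1$, then the Markov chain $\Theta$ follows an arc of $D$ at each step until it reaches a sink, where it stays. This takes at most $d$ steps, so $\Theta^m=\Theta^d$ for all $m\geq d$. By (5.3), $T^m=T^d$ for all $m\ge d$, which gives (c). Conversely, (c) forces $\theta_C^{\,d}\in\{0,1\}$, and hence $\theta_C\in\{0,1\}$. ∎

Condition (d) holds, for instance, if every column of $M$ has a single maximal entry. The number $k$ also has the description announced in the abstract of [5].

COROLLARY 5.3. *For every stochastic* dpsd *matrix $M$, the multiplicity of the eigenvalue $1$ of $\Gamma_\infty M$ equals the number of sinks of the graph in Theorem* 5.1.

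*Proof.* Let $E$ be an $\approx$-class and let $q\in E$. The entries of column $q$ at positions in $E$ all equal $M_{qq}$. So $E$ has no outgoing arc $\hookrightarrow$ exactly when $K(q)\subseteq E$, that is, when $E$ is a sink of $D$. Now apply Theorem 5.2 with the relation $\approx$. ∎

## 6. Conclusions and related research.

The order on the indices of a *dpsd* matrix comes from its weighted diagonal $w_pA_{pp}$. For stochastic $M$, the vector $w$ lists the column sums of $G$, hence also its row sums, and so $Mw=w$. If $w$ is normalized to sum one, then $h(p)$ is the probability that the stationary chain is at $p$ at two consecutive times. Infinite inflation moves mass only to indices where this probability is at least as large. Expansion changes the heights, and nothing is claimed here about the convergence conjecture in [5].

Inequality (5.1), without the sign, appears in the proof of Theorem 1 of Felzenszwalb, Klivans, and Paul [6]. They iterate the map that sends a vector to a maximizer of its inner product over a compact set, and observe that norms increase. A related preference for long vectors is known as norm bias in maximum inner product search [10]. The operator $\Gamma_\infty$ applied to a Gram matrix is also the hardmax rule whose clustering behavior is studied for attention dynamics in [1, 2]. Forming clusters from arcs that climb a scalar function is an old idea; see Koontz, Narendra, and Fukunaga [9].

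The matrix $G$ is the usual flow matrix of a reversible chain, and (5.3) is an instance of lumping in the sense of Kemeny and Snell [8]. The triangular form of $\Theta$ is close in spirit to the idempotent and nilpotent splitting sketched in [5]. The notion of a *dpsd* matrix, the relation $\hookrightarrow$, and the statements (A) and (B) are due to van Dongen.
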